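# Average-Reward Policy Improvement Without Mixing: An Optimal Bound in Terms of the Bias Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the trust region surrogate predicts the change in average reward between two policies. Zhang & Ross (2021) bounded its error using Kemeny's constant, and Dai & Gluzman (2021) replaced that constant by the optimal condition number of the stationary distribution. We show that no measure of mixing is needed. The error is at most $160H^\star$ times the average squared Hellinger distance between the policies, where $H^\star$ is the largest span of a bias function. In particular, it is linear in the average KL divergence. We then determine the worst-case error, up to an absolute constant, when the span is controlled only near the current policy. As the neighborhood shrinks, the optimal exponent of the divergence falls from $1$ to $3/4$. The bound yields monotonic improvement and trust region guarantees, and it extends to multichain MDPs.

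## 1. Introduction

In a continuing Reinforcement Learning (RL) task, an agent is judged by the reward it collects per step in the long run. On-policy methods improve this quantity indirectly. They maximize a surrogate estimated from the current policy's trajectories, while keeping the average divergence between the old and new policies small. A *policy improvement bound* justifies this procedure by bounding the error of the surrogate.

Zhang & Ross (2021) proved such a bound for ergodic Markov Decision Processes (MDPs). Its penalty involves the largest Kemeny constant of any policy, which is at least half the number of states. Dai & Gluzman (2021) replaced it by a smaller ergodicity coefficient. Both proofs bound the distance between the two stationary distributions, and for that step the coefficient of Dai and Gluzman is the best possible. Both bounds therefore deteriorate when the chain mixes slowly. For a KL trust region of radius $\delta$, both give a penalty proportional to $\sqrt\delta$.

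In this paper we do not estimate the distance between stationary distributions. We show that the error depends on a mixing constant in which each state is weighted by the variance of its advantages. We then show that this weighted constant is controlled by the bias span alone.

Our contributions are the following.

- We bound the surrogate error by $160H^\star$ times the average squared Hellinger distance (Theorem 1). The bound involves no mixing constant, no state or action count, and no reward range. It implies that a trust region step loses at most $160H^\star\delta$.
- We determine the worst-case error when only the new policy and the policies within a factor $1\pm\alpha$ of the current one are known to have bias span at most $H$ (Theorem 2). For rewards in $[0,1]$ and divergence $\delta\le 1/H$, it is of order $\min\{H\delta/\sqrt\alpha,\,(H\delta)^{3/4}\}$.
- We extend the bound to every finite MDP, for policies with a common support (Theorem 3).

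## 2. Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\mu)$ be a finite MDP with rewards in $[r_{\min},r_{\max}]$ and initial distribution $\mu$. The available actions may depend on the state. A stationary policy $\pi$ has transition matrix $P_\pi$ and expected reward vector $r_\pi$. We write $P_{sa}f=\sum_{s'}P(s'|s,a)f(s')$, $\operatorname{sp}(f)=\max f-\min f$ and $f^\pm=\max(\pm f,0)$. Scalars added to vectors are read as constant vectors.

Our assumptions concern only the current policy $\pi$ and the new policy $\pi'$.

**Assumption 1 (Unichain).** $P_\pi$ has a single recurrent class, which may be periodic.

**Assumption 2 (Constant Gain).** The average reward of $\pi'$ does not depend on the initial state.

Both hold in every ergodic or unichain MDP. Appendix C treats the multichain case.

**Bias and Surrogate.** A policy has constant gain $\rho(\pi)$ exactly when the Poisson equation

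$$(I-P_\pi)\bar V^\pi=r_\pi-\rho(\pi)\tag{1}$$

has a solution. We call any solution a *bias function*. The advantage is $\bar A^\pi(s,a)=r(s,a)-\rho(\pi)+P_{sa}\bar V^\pi-\bar V^\pi(s)$.

A unichain policy has a unique stationary distribution $d_\pi$ and a fundamental matrix $Z^\pi=(I-P_\pi+\mathbf 1d_\pi^T)^{-1}$. Its bias is $Z^\pi r_\pi$ up to an additive constant, and these objects are continuous on the set of unichain policies. Define

$$H^\star=\sup\{\operatorname{sp}(\bar V^{\tilde\pi}):\tilde\pi\text{ is unichain}\}.$$

The surrogate and its error are

$$L_\pi(\pi')=\mathbb E_{s\sim d_\pi,\,a\sim\pi'}[\bar A^\pi(s,a)],\qquad R_\pi(\pi')=\rho(\pi')-\rho(\pi)-L_\pi(\pi').\tag{2}$$

**Divergences.** Let $D_{\rm TV}[s]$ and $D_{\rm KL}[s]$ be the total variation and KL divergences of $\pi'(\cdot|s)$ from $\pi(\cdot|s)$, and let

$$D_{\rm Hel}[s]=\sum_a\Big(\sqrt{\pi'(a|s)}-\sqrt{\pi(a|s)}\Big)^2.$$

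A bar, as in $\bar D_{\rm Hel}$, denotes the average over $s\sim d_\pi$. The squared Hellinger distance is at most the KL divergence taken in either direction (Tsybakov, 2008, Lemma 2.4).

**Weighted Mixing Constants.** For states $x,y$, let $z_{xy}$ be the row vector $Z^\pi(x,\cdot)-Z^\pi(y,\cdot)$. Since $Z^\pi\mathbf 1=\mathbf 1$ and $Z^\pi(I-P_\pi)=I-\mathbf 1d_\pi^T$,

$$z_{xy}\mathbf 1=0,\qquad z_{xy}(I-P_\pi)=\mathbf 1_x^T-\mathbf 1_y^T.\tag{3}$$

For a weight $m:\mathcal S\to[0,\infty)$, define

$$K^\pi(m)=\max_{x,y}\sum_s z_{xy}^+(s)\,m(s),\qquad \tau^\pi=K^\pi(\mathbf 1).\tag{4}$$

If $(I-P_\pi)w=F-c$ for a constant $c$, then (3) gives $w(x)-w(y)=z_{xy}F$. Consequently

$$\operatorname{sp}(w)\le K^\pi(m)\ \text{ whenever }0\le F\le m,\qquad\text{and always}\quad \operatorname{sp}(w)\le\tau^\pi\operatorname{sp}(F).\tag{5}$$

The number $\tau^\pi$ is the ergodicity coefficient of the group inverse of $I-P_\pi$. For ergodic chains $\tau^\pi\le\kappa^\pi-1$, where $\kappa^\pi=\operatorname{trace}(Z^\pi)$ is Kemeny's constant (Seneta, 1993).

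## 3. Improvement Guarantees Based on Mixing

Let $\kappa^\star=\max_{\tilde\pi}\kappa^{\tilde\pi}$. For ergodic MDPs, Theorem 1 of Zhang & Ross (2021) states that

$$|R_\pi(\pi')|\le 2\xi\,\bar D_{\rm TV},\qquad \xi=(\kappa^\star-1)\max_s\mathbb E_{a\sim\pi'}|\bar A^\pi(s,a)|.\tag{6}$$

Corollary 1 of Dai & Gluzman (2021) lowers the penalty to

$$2\tau^{\pi'}\max_s\big|\mathbb E_{a\sim\pi'}\bar A^\pi(s,a)\big|\;\bar D_{\rm TV}.\tag{7}$$

By (1) and (5), ergodic MDPs satisfy $H^\star\le(r_{\max}-r_{\min})\max_{\tilde\pi}\tau^{\tilde\pi}$. So fast mixing implies a small span. The converse fails, and even (7) can have the wrong order in a simple sparse-reward task.

Consider a *corridor* with states $0,\dots,n-1$, where $n$ is even, and with actions left and right. Going left at $0$ stays at $0$. Going right at $n-1$ earns reward $1$ and returns the agent to $0$. All other rewards are zero.

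**Proposition 1.** *The corridor has $H^\star\le1$. Let $\pi$ and $\pi'$ go right with probabilities $\frac12$ and $\frac12+\theta$ in every state. Then $\tau^\pi\ge n^2/24$. As $\theta\downarrow0$, we have $\bar D_{\rm Hel}=(1+o(1))\theta^2$ and $R_\pi(\pi')=(c_n+o(1))\theta^2$, where $\lim_n c_n=4/9$. The penalty (7) is at least $(n/6+o(1))\theta^2$.*

Thus (7) overestimates the error by a factor of order at least $n$. The bound in the next section gives $160\bar D_{\rm Hel}$ for every $n$, which is the correct order. Proofs not given in the main text are in the appendices.

## 4. Main Results

### 4.1 Span-Based Policy Improvement Theorem

For a function $w$ on $\mathcal S$, let $\nabla w(s,a)=P_{sa}w-(P_\pi w)(s)$, so that $|\nabla w|\le\operatorname{sp}(w)$. We use two variances over the actions of the current policy:

$$\sigma^2(s)=\mathbb E_{a\sim\pi}[\bar A^\pi(s,a)^2],\qquad v_w(s)=\mathbb E_{a\sim\pi}[\nabla w(s,a)^2].$$

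The first lemma rearranges the standard performance difference formula (Cao, 2007; Even-Dar et al., 2009) so that the error depends on the change in the bias.

**Lemma 1.** *Under Assumptions 1 and 2, let $w=\bar V^{\pi'}-\bar V^\pi$, $g(s)=\mathbb E_{a\sim\pi'}\bar A^\pi(s,a)$ and $e(s)=\mathbb E_{a\sim\pi'}\nabla w(s,a)$. Then*

$$(I-P_\pi)w=g+e-\big(\rho(\pi')-\rho(\pi)\big),\qquad R_\pi(\pi')=\mathbb E_{d_\pi}[e].\tag{8}$$

*In every state, $|e|\le\operatorname{sp}(w)D_{\rm TV}$ and*

$$|e|\le2\sqrt{v_wD_{\rm Hel}}+\operatorname{sp}(w)D_{\rm Hel},\qquad |g|\le2\sigma\sqrt{D_{\rm Hel}}+\|\bar A^\pi\|_\infty D_{\rm Hel}.\tag{9}$$

It therefore suffices to show that $\mathbb E_{d_\pi}[v_w]$ is of order $\bar D_{\rm Hel}$. The next lemma supplies the required estimate. The chain enters it only through $K^\pi(\sigma^2)$.

**Lemma 2.** *Under Assumption 1, suppose that $(I-P_\pi)w=F_1+F_2-c$ for a constant $c$, that $\operatorname{sp}(w)\le B$, and that $|F_1|\le\sigma u$ for a function $u\ge0$. Then*

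$$\mathbb E_{d_\pi}[v_w]\le\tfrac{80}{3}\,K^\pi(\sigma^2)\,\mathbb E_{d_\pi}[u^2]+6B\,\mathbb E_{d_\pi}|F_2|.$$

The main step is to bound $K^\pi(\sigma^2)$ without assuming that the chain mixes. For $\alpha\in[0,1)$, let

$$\Pi_\alpha=\{\tilde\pi:\ |\tilde\pi(a|s)-\pi(a|s)|\le\alpha\,\pi(a|s)\text{ for all }s,a\}.$$

All these policies have the same support as $\pi$, so they form a compact convex set of unichain policies. Hence the *local span*

$$B_\alpha=\max\Big\{\tfrac12\|\bar A^\pi\|_\infty,\ \max_{\tilde\pi\in\Pi_\alpha\cup\{\pi'\}}\operatorname{sp}(\bar V^{\tilde\pi}-\bar V^\pi)\Big\}$$

is finite under Assumptions 1 and 2, even when $H^\star$ is not.

**Lemma 3.** *Under Assumptions 1 and 2, $K^\pi(\sigma^2)\le10B_\alpha^2/\alpha$ for every $\alpha\in(0,1)$.*

The idea is as follows. If $K^\pi(\sigma^2)$ is large, then for some $x,y$ the states visited more from $x$ than from $y$ carry a large total advantage variance. Improving the policy on those states alone then produces a large change in the bias.

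The three lemmas give our main result.

**Theorem 1.** *Let $\pi$ satisfy Assumption 1.*

*(a) If $\pi'$ satisfies Assumption 2, then for every $\alpha\in(0,1)$,*

$$\big|\rho(\pi')-\rho(\pi)-L_\pi(\pi')\big|\le\min\Big\{\operatorname{sp}(\bar V^{\pi'}-\bar V^\pi)\,\bar D_{\rm TV},\ \ \frac{80B_\alpha}{\sqrt\alpha}\,\bar D_{\rm Hel}\Big\}.\tag{10}$$

*When $\pi'$ is unichain, the right side is at most (7).*

*(b) If $H^\star<\infty$, then every policy $\pi'$ has constant gain, and*

$$\big|\rho(\pi')-\rho(\pi)-L_\pi(\pi')\big|\le160H^\star\bar D_{\rm Hel}\le160H^\star\bar D_{\rm KL}.\tag{11}$$

The first entry of the minimum is elementary. We include it so that (10) is never weaker than (6) or (7). The new content is the second entry and (11). All divergences are averaged under the current policy, and $\pi'$ need not be close to $\pi$ in every state.

The theorem also covers the discounted return $\rho_\gamma$, with value function $V_\gamma^\pi$, advantage $A_\gamma^\pi$ and normalized visitation distribution $d_{\pi,\gamma}$.

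**Corollary 1.** *For any finite MDP, any $\gamma\in(0,1)$ and any two policies,*

$$\Big|(1-\gamma)\big(\rho_\gamma(\pi')-\rho_\gamma(\pi)\big)-\mathbb E_{s\sim d_{\pi,\gamma},\,a\sim\pi'}[A^\pi_\gamma]\Big|\le160\,\max_{\tilde\pi}\operatorname{sp}(V_\gamma^{\tilde\pi})\;\mathbb E_{s\sim d_{\pi,\gamma}}D_{\rm Hel}[s].$$

*Proof.* As in Dai & Gluzman (2021), replace $P(\cdot|s,a)$ by $\gamma P(\cdot|s,a)+(1-\gamma)\mu$. Every policy becomes unichain, with stationary distribution $d_{\pi,\gamma}$, gain $(1-\gamma)\rho_\gamma(\pi)$, bias $V_\gamma^\pi$ and advantage $A_\gamma^\pi$. Apply (11). ∎

### 4.2 Optimality of the Bound

The coefficient in (7) concerns only $\pi'$, whereas $B_\alpha$ also involves the neighbors of $\pi$. We now show that this is necessary and that the dependence on $\alpha$ is sharp.

Let $\mathcal E(H,\alpha,\delta)$ be the supremum of $|R_\pi(\pi')|$ over all finite MDPs with rewards in $[0,1]$ and all pairs satisfying Assumptions 1 and 2 for which

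$$\bar D_{\rm Hel}\le\delta\qquad\text{and}\qquad\operatorname{sp}(\bar V^{\tilde\pi})\le H\ \text{ for all }\tilde\pi\in\Pi_\alpha\cup\{\pi'\}.$$

**Theorem 2.** *Let $H\ge6$, $0\le\alpha\le\frac12$ and $0<\delta\le1/H$. With the convention $1/0=\infty$,*

$$\frac1{48}\min\Big\{\frac{H\delta}{\sqrt\alpha},(H\delta)^{3/4}\Big\}\le\mathcal E(H,\alpha,\delta)\le160\min\Big\{\frac{H\delta}{\sqrt\alpha},(H\delta)^{3/4}\Big\}.$$

*The lower bound holds in an ergodic MDP with six states, with $R_\pi(\pi')<0$ and $\bar D_{\rm KL}\le\delta$. In that MDP, all optimal policies and all mixtures of $\pi$ and $\pi'$ also have bias span at most $H$. If $\alpha=\frac12$, then $H^\star\le H$.*

The case $\alpha=\frac12$ shows that (11) is optimal up to its absolute constant. The case $\alpha=0$ shows that the spans of $\pi$ and $\pi'$ alone still give a mixing-free bound, but with exponent exactly $3/4$. In particular, $H^\star$ in (11) cannot be replaced by the span of the optimal bias.

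### 4.3 Approximate Policy Iteration

Let $\Pi_\Theta$ be a compact class of unichain policies, and let $\lambda\ge160H^\star$ be positive and finite. Starting from $\pi_0\in\Pi_\Theta$, consider the update

$$\pi_{k+1}\in\arg\max_{\pi\in\Pi_\Theta}\ \big\{L_{\pi_k}(\pi)-\lambda\bar D_{\rm KL}(\pi\|\pi_k)\big\}.\tag{12}$$

This is the usual KL-penalized objective. In the corridor, $\lambda=160$ is valid for every $n$.

**Proposition 2.** *The sequence $\rho(\pi_k)$ is nondecreasing. For every $N\ge1$ there is a $k<N$ such that all $\pi\in\Pi_\Theta$ satisfy*

$$\rho(\pi)\le\rho(\pi_k)+2\lambda\bar D_{\rm KL}(\pi\|\pi_k)+(r_{\max}-r_{\min})/N.$$

*Proof.* Let $G_k$ be the maximum in (12). Taking $\pi=\pi_k$ shows that $G_k\ge0$, and (11) gives $\rho(\pi_{k+1})-\rho(\pi_k)\ge G_k$. So $G_k\le(r_{\max}-r_{\min})/N$ for some $k<N$. By (11) again, $\rho(\pi)-\rho(\pi_k)\le L_{\pi_k}(\pi)+\lambda\bar D_{\rm KL}\le G_k+2\lambda\bar D_{\rm KL}$. ∎

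## 5. Consequences for Trust Region Methods

The ATRPO algorithm of Zhang and Ross approximately solves

$$\max_{\pi\in\Pi_\Theta}L_{\pi_k}(\pi)\quad\text{subject to}\quad\bar D_{\rm KL}(\pi\|\pi_k)\le\delta.\tag{13}$$

They bound the loss from one exact step by a term of the form $\xi\sqrt{2\delta}$. Theorem 1 makes this loss linear in the radius and independent of mixing.

**Proposition 3.** *If $\pi_k\in\Pi_\Theta$ and $\pi_{k+1}$ solves (13), then*

$$\rho(\pi_{k+1})-\rho(\pi_k)\ge L_{\pi_k}(\pi_{k+1})-160H^\star\delta\ge-160H^\star\delta.$$

*Proof.* Apply (11). The surrogate term is nonnegative because $\pi_k$ is feasible. ∎

The same argument applies to an average cost $\rho_c$ whose bias spans are at most $H_c^\star$. If an update inside the trust region keeps the surrogate cost at most $b$, then (11) gives $\rho_c(\pi_{k+1})\le b+160H_c^\star\delta$.

## 6. Related Work

Discounted improvement bounds were developed by Kakade & Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). The bound of Schulman et al. is linear in the maximum KL divergence over states, while that of Achiam et al. uses the average TV divergence. The closest work to ours is Zhang & Ross (2021) and its refinement by Dai & Gluzman (2021). Ma et al. (2021) treat the discounted and average criteria together using Kemeny's constant.

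Kumar et al. (2024) prove smoothness of the average reward under ergodicity, and Arda & Eryilmaz (2026) analyze mirror descent in the same setting. Lee & Ryu (2026) give a multichain policy gradient theorem, from which we take the surrogate in Appendix C. The span of the optimal bias is a standard parameter for regret and sample complexity (Bartlett & Tewari, 2009; Zurek & Chen, 2023). Ortner (2018) mentions the largest span over all policies as a possible substitute for the mixing time in regret bounds.

Our proofs use several classical tools. Inequality (A4) rests on the reading of $z_{xy}^+$ as the exit frequencies of a stopping rule (Lovász & Winkler, 1998). Inequality (A3) is the usual telescoping of variances, as in Azar et al. (2013). Lemma 2 combines Kato's inequality (Kato, 1972) with the truncation method for Sobolev inequalities (Maz'ya, 1985). Related unweighted comparisons between mixing times and $L^2$ bounds for nonreversible chains appear in Chatterjee (2023). We are not aware of an earlier version of Lemma 3.

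## 7. Conclusion

The error of the average-reward surrogate is governed by bias spans near the current policy, and no separate mixing assumption is needed. The resulting bound is linear in the average KL divergence, and its dependence on the span, the neighborhood and the divergence is optimal. The absolute constants are not optimized. As with the earlier bounds, the guarantees assume exact advantages, and choosing a certified step size requires prior knowledge of the coefficient.

---

# Supplementary Materials

## A. Proofs

Throughout, $P=P_\pi$ and $K=K^\pi(\sigma^2)$. An unmarked $\mathbb E$ is expectation under $d_\pi$. We write $\langle f,f'\rangle=\mathbb E[ff']$ and $\bar\sigma^2=\mathbb E[\sigma^2]$.

### A.1 Proof of Lemma 1

For probability vectors $p,p'$, write $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. By Cauchy–Schwarz, every $f$ satisfies

$$\Big|\sum(p'-p)f\Big|\le2\Big(D_{\rm Hel}(p',p)\sum pf^2\Big)^{1/2}+D_{\rm Hel}(p',p)\,\|f\|_\infty.\tag{A1}$$

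Both $\nabla w(s,\cdot)$ and $\bar A^\pi(s,\cdot)$ have mean zero under $\pi(\cdot|s)$, so (A1) gives (9). The function $\nabla w(s,\cdot)$ has span at most $\operatorname{sp}(w)$, which gives the TV bound.

By definition, $g=r_{\pi'}-\rho(\pi)-(I-P_{\pi'})\bar V^\pi$. Combining this with (1) for $\pi'$ gives

$$(I-P_{\pi'})w=g-\big(\rho(\pi')-\rho(\pi)\big).\tag{A2}$$

Adding $e=(P_{\pi'}-P)w$ gives the first identity in (8). Averaging it under $d_\pi$ gives the second. ∎

### A.2 Three Auxiliary Inequalities

Jensen's inequality gives $v_w\le P(w^2)-(Pw)^2$. Adding $(w-Pw)^2\ge0$ to the right side, and then averaging, we get

$$v_w\le(P-I)(w^2)+2w\,(I-P)w,\qquad\mathbb E[v_w]\le2\langle w,(I-P)w\rangle.\tag{A3}$$

Next fix $x,y$ and write $z=z_{xy}$. By (3),

$$\nu:=\mathbf 1_x^T+z^+(P-I)=\mathbf 1_y^T+z^-(P-I).$$

The first expression is nonnegative wherever $z^+=0$, and the second wherever $z^-=0$. Also $\nu\mathbf 1=1$. So $\nu$ is a probability vector, and every function $\psi$ satisfies

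$$z^+(P-I)\psi=\nu\psi-\psi(x)\le\max\psi-\psi(x).\tag{A4}$$

Finally take $\psi=Z^\pi\sigma^2$. Then $(I-P)\psi=\sigma^2-\bar\sigma^2$, and $\operatorname{sp}(\psi)\le K$ by (5). By (A4), $\bar\sigma^2z^+\mathbf 1=z^+\sigma^2+z^+(P-I)\psi\le2K$. Maximizing over $x,y$ gives

$$\bar\sigma^2\,\tau^\pi\le2K.\tag{A5}$$

### A.3 Proof of Lemma 2

All expectations involve only the recurrent class, which is closed under $P$. On that class, let $P^*(s,s')=d_\pi(s')P(s',s)/d_\pi(s)$. This is an irreducible stochastic matrix, and it is the adjoint of $P$ for $\langle\cdot,\cdot\rangle$. We use the elementary fact that

$$|\langle\psi,\chi\rangle|\le\operatorname{sp}(\psi)\,\mathbb E[\chi^+]\quad\text{whenever }\mathbb E\chi=0.\tag{A6}$$

**Step 1: an $L^1$ inequality.** For every weight $m\ge0$ and every function $h$ on the recurrent class,

$$\mathbb E\big[m\,(h-\mathbb Eh)^+\big]\le K^\pi(m)\,\mathbb E\big[((I-P^*)h)^+\big].\tag{A7}$$

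To see this, let $F=m\mathbf 1\{h>\mathbb Eh\}$, extended by zero to transient states, and let $\psi=Z^\pi F$. Then $(I-P)\psi=F-\mathbb EF$, and $\operatorname{sp}(\psi)\le K^\pi(m)$ by (5). The left side of (A7) equals $\langle h-\mathbb Eh,(I-P)\psi\rangle=\langle(I-P^*)h,\psi\rangle$. Now apply (A6).

**Step 2: from $L^1$ to $L^2$.** Put $\phi=F_1-\mathbb EF_1$, and let $f$ solve $(I-P^*)f=\phi$ with $\mathbb Ef=0$. Define

$$U^2=\mathbb E[u^2],\quad M=KU^2,\quad \ell=\mathbb Ef^+=\mathbb Ef^-,\quad \beta=\mathbb E\phi^+=\mathbb E\phi^-,\quad J=\mathbb E[(f\phi)^+].$$

We claim that $J\le\frac{20}3M$.

Both $\beta$ and $|\mathbb EF_1|$ are at most $\mathbb E|F_1|\le\bar\sigma U$. By (A7) with $m=\mathbf 1$, we have $\ell\le\tau^\pi\beta$. So (A5) gives

$$\ell\beta\le2M,\qquad\ell\,|\mathbb EF_1|\le2M.\tag{A8}$$

For every $t$ we have Kato's inequality

$$(I-P^*)(f-t)^+\le\phi\,\mathbf 1\{f>t\}.\tag{A9}$$

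Indeed, where $f\le t$ the left side is nonpositive, and where $f>t$ we use $P^*(f-t)^+\ge P^*f-t$.

For $t\ge0$, the mean of $(f-t)^+$ is at most $\ell$. Applying (A7) to this function and using (A9),

$$\mathbb E\big[\sigma^2(f-t-\ell)^+\big]\le K\,\mathbb E\big[\phi^+\mathbf 1\{f>t\}\big].$$

For $-\ell\le t<0$, the left side is at most $\mathbb E[\sigma^2f^+]\le K\beta$, again by (A7). Integrating over $t\ge-\ell$ gives

$$\tfrac12\mathbb E\big[\sigma^2(f^+)^2\big]\le K\big(\mathbb E[\phi^+f^+]+\ell\beta\big).$$

Add the same inequality for $(-f,-\phi)$ and use (A8). This gives $\mathbb E[\sigma^2f^2]\le2K(J+4M)$. By Cauchy–Schwarz and (A8),

$$J\le\mathbb E|fF_1|+\ell\,|\mathbb EF_1|\le\sqrt{2M(J+4M)}+2M.$$

Solving this inequality gives $J\le(3+\sqrt{13})M\le\frac{20}3M$, as claimed.

**Step 3: the variance of $w$.** Averaging the equation for $w$ shows that $c=\mathbb E[F_1+F_2]$. So $(I-P)w=\phi+F_2-\mathbb EF_2$. With $b=\mathbb E|F_2|$,

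$$\langle w,(I-P)w\rangle=\langle w,\phi\rangle+\langle w-\mathbb Ew,F_2\rangle\le\langle w,(I-P^*)f\rangle+Bb.$$

Write $f=f_0+(f-B)^+-(-f-B)^+$, where $f_0$ is $f$ clipped to $[-B,B]$. For the clipped part,

$$\langle w,(I-P^*)f_0\rangle=\langle(I-P)w,f_0\rangle=\langle\phi,f_0\rangle+\langle F_2,f_0-\mathbb Ef_0\rangle\le J+2Bb.$$

For the upper tail, (A6) and (A9) give

$$\big|\langle w,(I-P^*)(f-B)^+\rangle\big|\le B\,\mathbb E\big[\phi^+\mathbf 1\{f>B\}\big]\le\mathbb E[\phi^+f^+].$$

In the same way the lower tail contributes at most $\mathbb E[\phi^-f^-]$. These two bounds sum to $J$. Hence $\langle w,(I-P)w\rangle\le2J+3Bb$, and (A3) gives $\mathbb E[v_w]\le\frac{80}3M+6Bb$. ∎

### A.4 Proof of Lemma 3

Write $B=B_\alpha$. If $B=0$ then $\sigma=0$, so assume $B>0$. Fix $x,y$, and put $z=z_{xy}$ and $\eta=\alpha/(3B)$.

**An auxiliary policy.** For $\tilde\pi\in\Pi_\alpha$, let $w=\bar V^{\tilde\pi}-\bar V^\pi$ and $q=\bar A^\pi+\nabla w$. Then $|q|\le3B$ and $\mathbb E_{a\sim\pi}q(s,a)=0$. Therefore

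$$\Phi(\tilde\pi)(a|s)=\pi(a|s)\big(1+\eta\,\mathbf 1\{z(s)>0\}\,q(s,a)\big)$$

defines a continuous map from $\Pi_\alpha$ to itself. By Brouwer's theorem it has a fixed point $\tilde\pi$. From now on $w$ and $q$ belong to this fixed point. Add a constant to $w$ so that $0\le w\le B$.

Apply (8) to the pair $\pi,\tilde\pi$. Since $g+e=\mathbb E_{a\sim\tilde\pi}q$, we obtain

$$(I-P)w=F-\mathbb EF,\qquad F(s)=\eta\,\mathbf 1\{z(s)>0\}\,\mathbb E_{a\sim\pi}[q(s,a)^2]\ge0.$$

**The variance of $q$.** The function $F$ vanishes where $z\le0$. So by (3),

$$z^+F=zF=w(x)-w(y)\le w(x)\le B.\tag{A10}$$

Dividing by $\eta$ gives $\sum_sz^+(s)\,\mathbb E_{a\sim\pi}[q(s,a)^2]\le3B^2/\alpha$.

**The variance of $\nabla w$.** Since $0\le w\le B$ and $F\ge0$, we have $w\,(F-\mathbb EF)\le BF$. By (A3), (A4) and (A10),

$$z^+v_w\le z^+(P-I)(w^2)+2B\,z^+F\le B^2-w(x)^2+2Bw(x)\le2B^2.$$

Finally, $\bar A^\pi=q-\nabla w$. Minkowski's inequality for the measure $z^+(s)\pi(a|s)$ gives

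$$z^+\sigma^2\le\big(\sqrt{3/\alpha}+\sqrt2\big)^2B^2\le10B^2/\alpha.$$

Maximizing over $x,y$ proves the lemma. ∎

### A.5 Proof of Theorem 1

**Part (a).** Use the notation of Lemma 1, which gives the first entry of (10) directly. If $\pi'$ is unichain, then (A2) and (5) give $\operatorname{sp}(w)\le2\tau^{\pi'}\|g\|_\infty$. So that entry is at most (7).

For the second entry, let $B=B_\alpha$, $\delta=\bar D_{\rm Hel}$ and $V=\mathbb E[v_w]$. We may assume $B,\delta>0$, since otherwise the first entry vanishes. By (8), (9) and Cauchy–Schwarz,

$$|R_\pi(\pi')|\le\mathbb E|e|\le2\sqrt{\delta V}+B\delta.\tag{A11}$$

Let $u=2\sqrt{D_{\rm Hel}}$, let $F_1$ be $g$ clipped to $[-\sigma u,\sigma u]$, and let $F_2=g-F_1+e$. By (9), $|g-F_1|\le2BD_{\rm Hel}$. Hence $\mathbb E|F_2|\le2\sqrt{\delta V}+3B\delta$. Lemmas 2 and 3 now give

$$V\le\frac{3200}{3}\,\frac{B^2\delta}{\alpha}+12B\sqrt{\delta V}+18B^2\delta.$$

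Put $Y=\sqrt{\alpha V/(B^2\delta)}$. Since $\alpha<1$, we get $Y^2\le1085+12Y$, so $Y\le6+\sqrt{1121}<39.5$. By (A11),

$$|R_\pi(\pi')|\le(2Y+1)B\delta/\sqrt\alpha\le80B\delta/\sqrt\alpha.$$

**Part (b).** Let $\tilde\pi$ be any policy. For $t\in(0,1]$, the policy $(1-t)\tilde\pi+t\pi$ is unichain, because a fixed recurrent state of $\pi$ is reachable from every state. Its bias can be chosen with values in $[0,H^\star]$. Taking a subsequential limit in (1) as $t\to0$ shows that $\tilde\pi$ has constant gain and a bias of span at most $H^\star$. With this choice, $\operatorname{sp}(\bar V^{\tilde\pi}-\bar V^\pi)\le2H^\star$ for every policy.

If $|\mathcal S|=1$, the error is zero. Otherwise, let $\tilde\pi$ take action $a$ at state $s$ and follow $\pi$ elsewhere. For this policy, the right side of (A2) is $\bar A^\pi(s,a)\mathbf 1_s$ minus a constant. Taking spans gives

$$|\bar A^\pi(s,a)|\le2\operatorname{sp}(\bar V^{\tilde\pi}-\bar V^\pi)\le4H^\star.$$

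Thus $B_\alpha\le2H^\star$ for every $\alpha$. Let $\alpha\to1$ in part (a). ∎

### A.6 Proof of Proposition 1

Consider a policy that goes right with probability $p_i>0$ in state $i$. Let $\rho\ge0$ be its gain and $h$ its bias. Put $h(n)=h(0)+1$, $\Delta_i=h(i+1)-h(i)$ and $\Delta_{-1}=0$. Equation (1) becomes

$$p_i\Delta_i-(1-p_i)\Delta_{i-1}=\rho,\qquad\sum_{i=0}^{n-1}\Delta_i=1.$$

By induction every $\Delta_i$ is nonnegative, so $\operatorname{sp}(h)\le1$. Continuity extends this to all unichain policies.

For $p_i=\frac12+\theta$, solving the recursion gives

$$\frac1\rho=2\sum_{k=0}^{n-1}(n-k)\frac{(1-2\theta)^k}{(1+2\theta)^{k+1}}=T_0-T_1\theta+T_2\theta^2+O(\theta^3),$$

where $T_0\sim n^2$, $T_1\sim\frac43n^3$ and $T_2\sim\frac43n^4$ as $n\to\infty$. The surrogate is linear in $\theta$, and its error is $O(\theta^2)$ by (8). So $c_n=T_1^2/T_0^3-T_2/T_0^2\to\frac49$. A Taylor expansion gives $\bar D_{\rm Hel}=(1+o(1))\theta^2$.

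Under $\pi$ we have $\Delta_i=2(i+1)/(n(n+1))$. Hence $g(n-1)=\theta(\Delta_{n-1}+\Delta_{n-2})\ge2\theta/n$.

Now take $\psi(i)=i^2(n-i)$. Then $(P-I)\psi$ equals $n-3i$ for $i\ge1$ and $(n-1)/2$ at $0$, so its span is at most $3n$. Since $\operatorname{sp}(\psi)\ge n^3/8$, (5) gives $\tau^\pi\ge n^2/24$. Finally $\tau^{\pi'}\to\tau^\pi$ and $\bar D_{\rm TV}=\theta$, which gives the lower bound on (7). ∎

## B. The Worst-Case Surrogate Error

### B.1 Upper Bound in Theorem 2

We have $\bar A^\pi=(r-r_\pi)+\nabla\bar V^\pi$. So $\|\bar A^\pi\|_\infty\le1+H$ and $B_\alpha\le2H$. For $\alpha>0$, Theorem 1(a) gives $|R_\pi(\pi')|\le160H\delta/\sqrt\alpha$.

The other bound uses only the spans of $\pi$ and $\pi'$. By (A3) and (1),

$$\mathbb E[v_{\bar V^\pi}]\le2\operatorname{Cov}_{d_\pi}(\bar V^\pi,r_\pi)\le H/2.$$

Minkowski's inequality then gives $\bar\sigma\le\frac12+\sqrt{H/2}\le\sqrt H$.

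Let $B=2H$, and let $w,g,e,V$ be as in Section A.5. By (A3), (8) and (9),

$$V\le2\langle w-\mathbb Ew,\,g+e\rangle\le2B\big(2\sqrt{H\delta}+2\sqrt{\delta V}+3B\delta\big).$$

Solving for $\sqrt V$ gives $\sqrt V\le(2+\sqrt{10})B\sqrt\delta+2\sqrt B\,(H\delta)^{1/4}$. By (A11) and $H\delta\le1$,

$$|R_\pi(\pi')|\le23H\delta+6(H\delta)^{3/4}\le30(H\delta)^{3/4}.\tag{B1}$$

This completes the upper bound. ∎

### B.2 Lower Bound in Theorem 2

Set $T=H/2\ge3$, $q=\sqrt{H\delta/6}$ and $p=\max\{\alpha,q\}\le\frac12$.

**The MDP.** There are two decision states $i\in\{+1,-1\}$ and four waiting states $(i,k)$ with $k\in\{0,1\}$. The actions are pairs $(b,j)\in\{0,1\}^2$.

- At decision state $i$, action $(b,j)$ earns $(1+2b)/4$ and leads to $(i',k)$. Here $k=1$ with probability $(1+2b)/4$. Independently, $i'=-i$ with probability $(p+j)/2$, and otherwise $i'=i$.
- At $(i,k)$, every action earns $k$. The agent moves to $i$ with probability $1/(T-1)$ and otherwise stays.

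Every policy induces an irreducible aperiodic chain, and the decision states have total stationary mass $1/T$.

**Gain and bias.** For a given policy with bias $h$, let $u_i$ be the mean reward at $i$, and let $p_i$ be the probability that $i'=-i$. Equation (1) gives

$$h(i,k)=h(i)+(T-1)(k-\rho),\qquad p_i\big(h(i)-h(-i)\big)=T(u_i-\rho).$$

Consequently

$$\rho=\frac{p_-u_++p_+u_-}{p_++p_-},\qquad\operatorname{sp}(h)\le T+T\,\frac{|u_+-u_-|}{p_++p_-}.\tag{B2}$$

Every policy has $p_++p_-\ge p$. So $\operatorname{sp}(h)\le H$ whenever $|u_+-u_-|\le p$.

**The policies.** Both policies draw $b$ and $j$ independently, and they agree at waiting states. At decision state $i$,

$$\pi(b=1)=\tfrac12,\quad\pi(j=1)=p,\qquad\pi'(b=1)=\tfrac{1+iq}2,\quad\pi'(j=1)=p+iq\sqrt p.$$

These are valid probabilities because $q\le p\le\frac12$.

The quantity $|u_+-u_-|$ is at most $q/2$ for mixtures of $\pi$ and $\pi'$, at most $\alpha/2$ on $\Pi_\alpha$, and zero for optimal policies. So all these policies have span at most $H$. If $\alpha=\frac12$, then every policy has $|u_+-u_-|\le\frac12=p$, so $H^\star\le H$.

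Bounding the KL divergence of each coordinate by its $\chi^2$ divergence gives

$$\bar D_{\rm Hel}\le\bar D_{\rm KL}\le\frac1T\Big(q^2+\frac{q^2}{1-p}\Big)\le\frac{3q^2}T=\delta.$$

**The error.** Under $\pi$ the gain is $\frac12$, and the two decision states have equal mass and equal bias. So $\bar A^\pi(i,(b,j))=T(2b-1)/4$ and $g(i)=Tiq/4$, while $g=0$ at waiting states. Hence $L_\pi(\pi')=0$.

Under $\pi'$ we have $u_i=\frac12+iq/4$ and $p_i=p+iq\sqrt p/2$. By (B2),

$$R_\pi(\pi')=-\frac{q^2}{8\sqrt p}=-\frac{H\delta}{48\sqrt{\max\{\alpha,q\}}}.$$

Since $q\le\sqrt{H\delta}$, the lower bound follows. ∎

## C. Policy Improvement Bound for Multichain MDPs

Consider any finite MDP with rewards in $[0,1]$. Let $\pi$ and $\pi'$ have the same support, as any two softmax policies do. They then share their recurrent classes $C_1,\dots,C_m$ and their transient set $\mathcal T$. On each class, define biases and advantages by restricting the MDP to that class and to the supported actions.

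Let $G^\pi(s)$ be the average reward from state $s$, and let $\rho(\pi)=\mu^TG^\pi$. Starting from $\mu$, let $d_\pi$ be the limiting state frequencies, and let $n_\pi(s)$ be the expected number of visits to $s\in\mathcal T$. The first-order surrogate (Lee & Ryu, 2026) is $L_{\rm rec}+L_{\rm tr}$, where

$$L_{\rm rec}=\mathbb E_{s\sim d_\pi,\,a\sim\pi'}[\bar A^\pi(s,a)],\qquad L_{\rm tr}=\sum_{s\in\mathcal T}n_\pi(s)\,\big((P_{\pi'}-I)G^\pi\big)(s).$$

In this appendix the KL divergence is taken in the reverse direction:

$$\delta_{\rm rec}=\mathbb E_{s\sim d_\pi}D_{\rm KL}(\pi\|\pi')[s],\qquad\delta_{\rm tr}=\sum_{s\in\mathcal T}n_\pi(s)\,D_{\rm KL}(\pi\|\pi')[s].$$

**Theorem 3.** *Let $\alpha\in(0,1)$. Let $H\ge6$ bound the bias span of every policy in $\Pi_\alpha\cup\{\pi'\}$ on every recurrent class. Then*

$$\big|\rho(\pi')-\rho(\pi)-L_{\rm rec}-L_{\rm tr}\big|\le200\Big(\frac{H\delta_{\rm rec}}{\sqrt\alpha}+\delta_{\rm tr}\Big).$$

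A finite $H$ always exists, by compactness of $\Pi_\alpha$.

*Proof.* Let $p_i,p_i'$ be the probabilities of reaching $C_i$ under the two policies, and let $\rho_i,\rho_i'$ be their gains on $C_i$. Let $\delta_i$ be the average of $D_{\rm KL}(\pi\|\pi')$ under the stationary distribution of $\pi$ on $C_i$, so that $\delta_{\rm rec}=\sum_ip_i\delta_i$. We have

$$\rho(\pi')-\rho(\pi)=\sum_ip_i(\rho_i'-\rho_i)+\sum_i(p_i'-p_i)\rho_i+\sum_i(p_i'-p_i)(\rho_i'-\rho_i).$$

*First sum.* Apply Theorem 1(a) on each class, with $B_\alpha\le2H$. The sum is within $160H\delta_{\rm rec}/\sqrt\alpha$ of $L_{\rm rec}$.

*Second sum.* Form a new MDP in which every recurrent state is absorbing and each state $s$ has reward $G^\pi(s)\in[0,1]$. Set $\pi'=\pi$ at the absorbing states. Since $P_\pi G^\pi=G^\pi$, this MDP has

$$V_\gamma^\pi=\frac{G^\pi}{1-\gamma},\qquad A_\gamma^\pi(s,a)=\frac{\gamma}{1-\gamma}\big(P_{sa}G^\pi-G^\pi(s)\big).$$

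All its value functions have span at most $1/(1-\gamma)$. As $\gamma\to1$, we have $d_{\pi,\gamma}(s)/(1-\gamma)\to n_\pi(s)$ on $\mathcal T$, and $(1-\gamma)(\rho_\gamma(\pi')-\rho_\gamma(\pi))$ tends to the second sum. By Corollary 1, that sum is within $160\delta_{\rm tr}$ of $L_{\rm tr}$.

*Third sum.* We claim that $|\rho_i'-\rho_i|\le34\sqrt{H\delta_i}$. This is trivial if $H\delta_i>1$. Otherwise, (9) and the bounds of Section B.1 show that the surrogate on $C_i$ has absolute value at most $2\sqrt{H\delta_i}+(1+H)\delta_i\le4\sqrt{H\delta_i}$. By (B1), its error is at most $30\sqrt{H\delta_i}$. This proves the claim.

By the chain rule, $\delta_{\rm tr}$ is the KL divergence between the laws of the trajectory under $\pi$ and under $\pi'$, stopped on leaving $\mathcal T$. Data processing gives $D_{\rm Hel}(p',p)\le D_{\rm KL}(p\|p')\le\delta_{\rm tr}$. By (A1), the third sum has absolute value at most

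$$68\sqrt{\delta_{\rm tr}H\delta_{\rm rec}}+\delta_{\rm tr}\le34H\delta_{\rm rec}+35\delta_{\rm tr}.$$

Adding the three estimates proves the theorem. ∎
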